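# How Much an Unresolved Representation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A small labeled set may fit several representations equally well. Does it then matter which one is right? We answer this for arbitrary Gaussian representations with independent inputs. Two representations that $m$ labels cannot separate make nearly the same predictions at new inputs: their squared disagreement, standardized by predictive variance and truncated, is $O(\log m/m)$. No condition on dimension, spectrum, or noise level is needed, and exact interpolation is included. Consequently, for any prior over bounded representations, joint inference exceeds the risk of an oracle with the same labels by $O((1+I_m)\log m/m)$, where $I_m$ is the information the labels carry about the representation. For $K$ candidates at low noise, the worst-case cost has order $\log K\log m/m$. The factor $\log m$ is necessary with two candidates, but disappears when both are groupings.

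## 1 Introduction

*How Representations Shape Label Requirements* (Anonymous, 2027) studies a learner that does not know whether responses are shared along rows or columns. Its Joint predictor uses one labeled set both to weight these candidates and to fit them. The excess over an oracle that knows the grouping is bounded by a multiple of $\Gamma_m$, the mean affinity of the two label distributions. That paper also treats general Gaussian representations, but only when the correct one is known.

What happens when general candidates are retained and the labels fail to separate them? The affinity bound then gives no decay. Information arguments show that the excess is small on average over label budgets, but they allow a large excess at the budget actually available. This can happen: polynomial codes give two candidates that are indistinguishable on $m$ labels and disagree almost everywhere else. Gaussian regression near its interpolation threshold looks similar, since one more label can determine the entire response.

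Gaussian candidates can hide some disagreement. Take independent responses $\theta_0,\dots,\theta_r$ and one further input whose response is proportional to $\theta_1+\dots+\theta_r\pm\theta_0$. Suppose every input except the one carrying $\theta_1$ is labeled. An oracle that knows the sign can solve for $\theta_1$, while Joint cannot. Random sampling produces a single missing input at $m\asymp r\log r$, and that input has mass of order $\log m/m$.

We show that this example has the worst possible order. The main result compares any two Gaussian representations through the overlap of their label distributions (Eq. 4). It bounds the cost of retention for every prior over representations, at every label budget (Eq. 6). A matching construction determines the worst-case cost at low noise (Eq. 7). For groupings, a separate argument removes the logarithm (Eq. 8).

## 2 Related Work

Kriging with a wrong covariance is asymptotically efficient when the two Gaussian measures are equivalent (Stein, 1988). Kirchner & Bolin (2022) give necessary and sufficient conditions for uniform asymptotic efficiency. Finite-sample analyses use spectral decay and the geometry of the design (Wang et al., 2020). Eq. 4 is a finite-sample counterpart for arbitrary kernels and input laws, with a truncated loss averaged over inputs.

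The information chain rule controls cumulative prediction error (Yang & Barron, 1999), including the part caused by an unknown task family (Jeon et al., 2024; Feder & Urbanke, 2026). If the benchmark knows every parameter, the excess decreases with sample size, so the cumulative bound also controls its last term (Xu & Raginsky, 2022). Our oracle is itself learning, and the excess need not decrease. Wakayama & Suzuki (2026) obtain exponential decay of task-identification error when each label supplies a fixed amount of evidence. We assume no such separation.

Affine estimators can be aggregated without sample splitting at a cost logarithmic in their number (Leung & Barron, 2006; Dalalyan & Salmon, 2012; Bellec, 2018). Those results measure error at the labeled inputs, where the cost vanishes with the noise. At new inputs, Eq. 7 shows that it persists and gains a factor $\log m$. We know of no earlier out-of-sample bound of this order that is uniform in the noise.

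The proofs borrow affinity weighting from Barron & Cover (1991), the random-projection step from randomized Kaczmarz analysis (Strohmer & Vershynin, 2009), and the trace-exponential method from Ahlswede & Winter (2002). One step is a higher-moment form of the permutation argument of Haussler et al. (1994).

## 3 Method

### 3.1 Separating estimation error from structural excess

A representation is a measurable map $b_g:\mathcal X\to\ell^2$. Inputs are iid from an arbitrary law that does not depend on $g$. Under $g$,

$$f(x)=\sum_k\theta_k\,b_{g,k}(x),\qquad Y_i=f(X_i)+\xi_i,\qquad \theta_k\sim\mathcal N(0,1),\quad \xi_i\sim\mathcal N(0,\sigma^2), \tag{1}$$

with inputs, coefficients, and noise independent. We allow $\sigma=0$ if label covariance matrices are almost surely nonsingular.

Let $\mathcal D=(X_{1:m},Y_{1:m})$ with $m\ge1$. Let $p_g$ be the label density given the inputs, and let $\mu_g(x)=\mathbb E_g[f(x)\mid\mathcal D]$. The symbols $\mathbb E_x$ and $\Pr_x$ refer to a fresh input. Throughout, $L=\log(em)$, and $c,C$ are positive universal constants that may change between occurrences.

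Draw $G$ from a prior $\pi$ on a jointly measurable family of representations. The oracle predicts $\mu_G$, and Joint predicts $\mathbb E[\mu_G\mid\mathcal D]$. Risk is mean squared error for $f(x)$. If $G'$ is a fresh posterior draw, orthogonality gives the structural excess

$$E_m:=R_{\rm joint}(m)-R_{\rm or}(m)=\tfrac12\,\mathbb E\,\mathbb E_x\big(\mu_G(x)-\mu_{G'}(x)\big)^2. \tag{2}$$

### 3.2 Do indistinguishable representations predict alike?

Let $s_g(x)^2$ be the variance under $g$ of a new label at $x$, given the first $\lfloor m/2\rfloor$ observations. Define

$$d_{gh}=\mathbb E_x\min\Big\{\frac{(\mu_g(x)-\mu_h(x))^2}{s_g(x)^2},\,L\Big\},\qquad \Omega_{gh}[F]=\mathbb E_{X_{1:m}}\int F\sqrt{p_gp_h}\,dy. \tag{3}$$

Both predictors use all $m$ labels. The total mass $\Omega_{gh}[1]$ is the mean affinity $\Gamma_m^{gh}\le1$. For every pair of representations, Thm. 1 proves

$$\Omega_{gh}\big[\exp(c\,m\,d_{gh}/L)\big]\le2. \tag{4}$$

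Thus datasets on which the predictions differ substantially have exponentially small overlap. Write $\mathrm{KL}_m(g\|h)$ for the divergence between the two laws of $\mathcal D$, and $I_m=I(G;\mathcal D)$. Then

$$\mathbb E_g\,d_{gh}\le\frac{CL}{m}\big(1+\mathrm{KL}_m(g\|h)\big),\qquad \mathbb E\,d_{GG'}\le\frac{CL}{m}(1+I_m). \tag{5}$$

These bounds are relative to the predictive variance. They remain informative for smooth noiseless tasks whose oracle risk is far below $1/m$.

### 3.3 The cost of keeping candidates open

Suppose $\|b_g(x)\|\le\tau$ for all $g,x$, and put $v=\tau^2+\sigma^2$. Thm. 2 removes the truncation:

$$E_m\le Cv\,\frac{(1+I_m)\log(em)}{m}. \tag{6}$$

The prior may be continuous. If contexts $Z$ are independent of the task and $\mathcal D$ given $G$, conditioning on them replaces $I_m$ by $I(G;\mathcal D\mid Z)$.

Let $E^*(m,K)$ be the supremum, over input laws and families of at most $K\ge2$ such representations, of

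$$\inf_{\widehat f}\max_g\,\big[R_g(\widehat f)-R_g(\mu_g)\big],$$

where $R_g$ is risk under $g$. Put $s=\min\{\tau^2/\sigma^2,\ m/\log_2K\}$. For $\sigma>0$ and $s$ above a universal constant, Thms. 2 and 3 give

$$c\tau^2\,\frac{\log K\,\log s}{m}\ \le\ E^*(m,K)\ \le\ Cv\,\frac{\log K\,\log m}{m}. \tag{7}$$

Fix $\alpha\in(0,1)$. If $\sigma^2\le\tau^2m^{-\alpha}$ and $\log_2K\le m^{1-\alpha}$, both sides have order $\tau^2\log K\log m/m$.

For comparison, reserving $k$ labels to resolve two candidates gives a guarantee of the form $R_{\rm or}(m-k)-R_{\rm or}(m)+O(v/k)$. With $m$ equally likely groups and $\sigma\le\tau$, the first difference has order $vk/m$. That argument therefore stops at $v/\sqrt m$.

### 3.4 When the logarithm disappears

A grouping is a map $g:\mathcal X\to[r]$, with representation $b_g(x)=\tau e_{g(x)}$. For any finite family of groupings and $\sigma>0$, Prop. C1 gives

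$$E_m\le\frac{32v}{m+1}\sum_{g<h}\sqrt{\pi_g\pi_h}\,\big(1-\Gamma^{gh}_{m+1}\big). \tag{8}$$

Two groupings therefore cost at most $16v/(m+1)$, however their groups overlap. In the row/column model, $B$ contexts with laws $\mathcal N(\pm\Delta,1)$ give $\mathbb E\sqrt{\pi_+\pi_-}=\frac12e^{-B\Delta^2/2}$. Hence

$$E_m\le e^{-B\Delta^2/2}\min\Big\{2\tau^2\Gamma_m,\ \frac{16v(1-\Gamma_{m+1})}{m+1}\Big\}.$$

The first branch is due to Anonymous (2027) and is small when labels separate the groupings. The second is also small when they do not.

## 4 Examples

Three examples show why the setting of Sec. 3 is needed.

**Non-Gaussian responses.** Let inputs be uniform on a prime field $\mathbb F_q$, with noiseless responses scaled to $[0,1)$. One candidate draws a uniform polynomial of degree below $m$. The other draws a uniform monic polynomial of degree $m$. On $m$ distinct inputs, both give uniform labels and either oracle recovers $f$. The two reconstructions differ by $\prod_i(x-X_i)$ modulo $q$, which is asymptotically uniform. Under equal priors, $\liminf_{q\to\infty}E_m\ge1/48$ for every $m$.

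**Sampling without replacement.** In the example of Sec. 1, label all but one of the $r+2$ inputs at random and test on the remaining one. For small noise, the calculation in App. C.1 gives excess at least $c\tau^2$ for every $r$. Exchangeability alone cannot yield Eq. 6.

**Full-sample normalization.** Let $g$ use the features $1,x,\dots,x^{m-1}$ on uniform $[0,1]$, and let $h$ add $\eta x^m$. For small $\eta$ the noiseless affinity is near one. As $\sigma\to0$, the predictive variance under $g$ after all $m$ labels vanishes, while $\mu_g-\mu_h$ does not. Eq. 4 would fail if $s_g$ used the whole sample.

## 5 Conclusion and Limitations

For Gaussian representations, weak evidence about structure implies that the choice of structure has little effect on prediction. This holds at every label budget and noise level. Linear relations among responses can raise the cost by a factor $\log m$, and no more.

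**Range of sharpness.** The bounds in Eq. 7 do not match at fixed signal-to-noise ratio or when $\log K=m^{1-o(1)}$. The constants are not optimized.

**Many groupings.** Eq. 8 can grow linearly in $K$. We have not shown that groupings always cost $O(v\log K/m)$.

**Scope.** Risks average over Gaussian responses, and training and test inputs share one law. Nothing here controls the computation needed by Joint.

## A Residual Geometry of an Independent Sample

### A.1 Standard tools and the residual spectrum

We use the Golden–Thompson inequality, $\operatorname{tr}e^{S+T}\le\operatorname{tr}(e^Se^T)$ for symmetric matrices, and three concentration results.

**Two-point control** (Talagrand, 1995, Thm. 3.1.1). Let $\mathcal A$ have measure at least $1/2$ in a product probability space. Let $w(z)$ be the minimum, over $y,y'\in\mathcal A$, of the number of indices with $z_i\notin\{y_i,y_i'\}$. Then $\Pr(w\ge t)\le4\cdot2^{-t}$.

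**Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Thm. 5.1). Consider $n$ iid points from $\nu$, with empirical law $\nu_n$, and a class of sets of VC dimension $d$. With probability at least $1-4e^{-t}$, every set $H$ in the class satisfies
$$\nu(H)\le2\nu_n(H)+4[d\log(2n+1)+t]/n.$$

**Gaussian isoperimetry** (Borell, 1975). The distance from a standard Gaussian vector to a set of measure at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$.

In this appendix, $\psi_1,\dots,\psi_{2n}$ are iid from a law $\nu$ on the unit ball of a separable Hilbert space, and $L\ge\log(2n+1)$. Fix a finite-dimensional subspace $V$. Let $P_j$ project onto $V+\operatorname{span}(\psi_1,\dots,\psi_j)$, and set

$$Q_j=I-P_j,\qquad \Sigma_j=\int(Q_j\psi)(Q_j\psi)^*d\nu,\qquad \lambda=2L/n,\qquad F_j=\operatorname{tr}(\Sigma_j-\lambda I)_+.$$

**Lemma A1 (residual spectrum).** $\mathbb E\,e^{nF_n/2}\le2$.

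*Proof.* If $\lambda\ge1$, then $F_n=0$. Otherwise condition on the first $j$ vectors and put $H=(\Sigma_j-\lambda I)_+$. Let $u$ be the unit vector along $Q_j\psi_{j+1}$, or zero if that vector vanishes.

The spectral projection $\Pi$ of $\Sigma_{j+1}$ above $\lambda$ annihilates $u$. Therefore

$$F_{j+1}=\operatorname{tr}\Pi(\Sigma_j-\lambda I)\Pi\le\operatorname{tr}\Pi H\le F_j-\langle u,Hu\rangle.$$

Since $\|\psi_{j+1}\|\le1$, we have $\mathbb E\,uu^*\succeq\Sigma_j$. For $t>0$, Jensen's inequality and $1-e^{-z}\ge z/(1+z)$ give

$$\mathbb E\big[1-e^{-t\langle u,Hu\rangle}\big]\ge\operatorname{tr}\Sigma_j(I-e^{-tH})\ge\sum_z(\lambda+z)\frac{tz}{1+tz}\ge\min\{1,t\lambda\}F_j,$$

where $z$ runs over the positive eigenvalues of $H$. Thus $\mathbb Ee^{tF_{j+1}}\le\mathbb Ee^{t'F_j}$ with $t'=t-\min\{1,t\lambda\}>0$.

Apply this map $n$ times, starting from $t=n/2$. Fewer than $n/2$ steps subtract one, and the others multiply by $1-\lambda$. The final value is at most $\frac n2e^{-L}\le\frac14$. Since $F_0\le1$, the claim follows. ∎

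### A.2 Two bounds at a fresh input

**Proposition A2 (off-sample control).** Let $J$ be a fixed self-adjoint operator with $\|J\|\le1$. Put $P=P_{2n}$, $Q=I-P$, and $D=\|PJP\|_F^2$. There is a function $W\ge0$ of the sample, with $\Pr(W>t)\le16\cdot2^{-t/4}$, such that

$$\int\min\{\langle w,\psi\rangle^2,L\}\,d\nu\le\frac{CL}n\big(\|w\|^2+W\big)\quad\text{for all }w\in\operatorname{ran}Q, \tag{A1}$$

$$\int\|PJQ\psi\|^2d\nu\le\frac{CL}n(D+1+W). \tag{A2}$$

*Proof.* Put $W_1=nF_n/2$ and condition on $\psi_1,\dots,\psi_n$. Let $U$ be the span of the eigenvectors of $\Sigma_n$ with eigenvalue above $2\lambda$, and let $k=\dim U$. Write $Q_n\psi=\psi'+\psi''$ with $\psi'\in U$ and $\psi''\perp U$. Then

$$kL\le W_1,\qquad \int\|\psi'\|^2d\nu\le\frac{4W_1}n,\qquad \Big\|\int\psi''\psi''^*d\nu\Big\|\le\frac{4L}n. \tag{A3}$$

*Deleting a few points.* Let $S_j=\sum_{i=n+1}^{n+j}\psi_i''\psi_i''^*$ and $a_j=\mathbb E\operatorname{tr}(e^{S_j}-I)$. Apply Golden–Thompson on the span of the vectors involved, together with $e^{zz^*}\preceq I+2zz^*$ for $\|z\|\le1$. This gives
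$$a_{j+1}\le(1+8L/n)a_j+2,\qquad\text{so}\qquad a_n\le2ne^{8L}.$$
By Markov's inequality, $\|S_n\|\le10L$ with probability at least $1/2$.

Let $W_2$ be the fewest points whose deletion from the second half leaves

$$\Big\|\sum_{i\text{ kept}}\psi_i''\psi_i''^*\Big\|\le20L. \tag{A4}$$

Two-point control gives $\Pr(W_2\ge t)\le4\cdot2^{-t}$.

*Proof of (A1).* For $w\in\operatorname{ran}Q$ we have $\langle w,\psi\rangle=\langle w,\psi'\rangle+\langle w,\psi''\rangle$. By (A3), the second term has mean square at most $4L\|w\|^2/n$. If $k=0$, this suffices, and we set $W_3=0$.

Suppose $k\ge1$. On the sample, $\langle w,\psi_i'\rangle=-\langle w,\psi_i''\rangle$. Hence (A4) gives

$$\sum_{i>n}\min\{\langle w,\psi_i'\rangle^2,L\}\le LW_2+20L\|w\|^2.$$

Halfspaces of $U$ have VC dimension $k+1$, and $(k+1)\log(2n+1)\le2W_1$. By relative deviations, there is $W_3\ge0$ with $\Pr(W_3>t)\le4e^{-t}$ such that every halfspace $H$ obeys

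$$\nu(\psi'\in H)\le\frac2n\#\{i>n:\psi_i'\in H\}+\frac{8W_1+4W_3}n.$$

Apply this to $\{\pm\langle w,\cdot\rangle>\sqrt z\}$ and integrate over $z\in[0,L]$. This bounds the truncated mean square of the first term and proves (A1).

*Proof of (A2).* Decompose

$$PJQ\psi=PJQ\psi'-PJP\psi''+PJ\psi''.$$

By (A3), the first two terms have mean squared norms at most $4W_1/n$ and $4LD/n$. It remains to bound $\bar\ell=\int\|PJ\psi''\|^2d\nu$.

For an integer $j\ge1$, append $j$ independent vectors to the second half. Let $\widetilde P$ project onto the span of $\operatorname{ran}P$, $U$, and the appended vectors. Its rank exceeds that of $P$ by at most $k+j$. The decomposition

$$\widetilde PJ\widetilde P=PJP+(\widetilde P-P)J\widetilde P+PJ(\widetilde P-P)$$

is orthogonal in the Frobenius inner product. Therefore $\|\widetilde PJ\widetilde P\|_F^2\le D+2k+2j$.

For each of the $n+j$ vectors in the extended second half, put $\ell_i=\|\widetilde PJ\psi_i''\|^2\le1$. Each $\psi_i''$ lies in $\operatorname{ran}\widetilde P$. On the event $\mathcal E_j=\{D+2k+W_2\le j\}$, (A4) thus gives

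$$\sum_i\ell_i\le W_2+j+20L(D+2k+2j)\le62Lj.$$

The variables $\ell_i$ are exchangeable, and $\ell_i\ge\|PJ\psi_i''\|^2$. Averaging over ordered $j$-tuples of distinct indices yields

$$\mathbb E\big[\mathbf 1_{\mathcal E_j}\bar\ell^{\,j}\big]\le\mathbb E\Big[\mathbf 1\Big\{\sum_i\ell_i\le62Lj\Big\}\prod_{i\text{ appended}}\ell_i\Big]\le\frac{(62Lj)^j}{(n+1)\cdots(n+j)}.$$

So $\mathcal E_j\cap\{\bar\ell>170Lj/n\}$ has probability at most $e^{-j}$. Let $W_4$ be the largest $j$ for which this event occurs, or zero if there is none. Then $\Pr(W_4>t)\le2e^{-t}$. Choosing $j=\lceil D\rceil+2k+W_2+W_4+1$ gives $\bar\ell\le170Lj/n$.

Both claims follow with $W=W_1+W_2+W_3+W_4$. Each summand has tail at most $4\cdot2^{-t}$, by Lemma A1 in the case of $W_1$. ∎

## B Pairwise Comparison and Joint Inference

### B.1 Identities for two representations

Fix $g,h$. To a label at $x$, attach a unit noise direction $e$ and the vector

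$$\phi=\big(b_g(x)/\sqrt2,\ b_h(x)/\sqrt2,\ \sigma e\big),\qquad J=\operatorname{diag}(I,-I,0).$$

Distinct labels, including the test label, receive orthogonal noise directions. Label covariances are then $\langle\phi,(I+J)\phi'\rangle$ under $g$ and $\langle\phi,(I-J)\phi'\rangle$ under $h$. Their average is $\langle\phi,\phi'\rangle$.

Fix $j$ labeled inputs. Let $P$ project onto the span of their vectors, and put $Q=I-P$. Regard $M=PJP$ as an operator on $\operatorname{ran}P$. Nonsingularity gives $I\pm M\succ0$. Define

$$A=QJP(I-M^2)^{-1/2},\qquad \gamma_j=\int\sqrt{p_gp_h}\,dy.$$

Let $s_{g,j}$, $s_{h,j}$, and $\bar s_j=\|Q\phi\|$ be the predictive standard deviations of the test label under the three covariances.

**Lemma B1 (overlap coordinates).** We have $\|A\|\le1$ and $\gamma_j=\det(I-M^2)^{1/4}$. There is a linear function $\omega$ of the labels, standard Gaussian on $\operatorname{ran}P$ under the density $\sqrt{p_gp_h}/\gamma_j$, such that

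$$\mu_g(x)-\mu_h(x)=2\langle\phi,A\omega\rangle. \tag{B1}$$

Moreover,

$$s_{g,j}^2+s_{h,j}^2=2\bar s_j^2-2\|A^*\phi\|^2,\qquad \frac{\gamma_{j+1}}{\gamma_j}=\frac{\sqrt{s_{g,j}s_{h,j}}}{\bar s_j}(X_{j+1}). \tag{B2}$$

*Proof.* The inequality $PJQJP=PJ^2P-M^2\preceq I-M^2$ gives $\|A\|\le1$.

Define $\eta\in\operatorname{ran}P$ by $\langle\phi_i,\eta\rangle=Y_i$. Its covariance is $I\pm M$, with upper signs for $g$ and lower signs for $h$. The geometric mean of these two densities is $\det(I-M^2)^{1/4}$ times the $\mathcal N(0,I-M^2)$ density. Put $\omega=(I-M^2)^{-1/2}\eta$.

Let $\zeta=PJQ\phi$. The test label minus $\langle\phi,\eta\rangle$ has variance $\langle Q\phi,(I\pm J)Q\phi\rangle$ and covariance $\pm\zeta$ with $\eta$. The predictive means and variances are therefore

$$\langle\phi,\eta\rangle\pm\langle\zeta,(I\pm M)^{-1}\eta\rangle,\qquad \langle Q\phi,(I\pm J)Q\phi\rangle-\langle\zeta,(I\pm M)^{-1}\zeta\rangle.$$

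Subtract the means and add the variances, using $(I+M)^{-1}+(I-M)^{-1}=2(I-M^2)^{-1}$.

Finally, $\gamma_j^4=\det C_g\det C_h/(\det\bar C)^2$ for the three label covariance matrices. A new label multiplies each determinant by the corresponding predictive variance. ∎

### B.2 The comparison inequality

**Theorem 1 (overlap controls prediction).** There is a universal $c>0$ such that (4) holds for every $m\ge1$, every input law, and every pair of representations in Sec. 3.1.

*Proof.* Write $\Omega=\Omega_{gh}$. Since $\Omega[1]\le1$, Hölder's inequality gives $\Omega[e^{\alpha F}]\le\Omega[e^F]^\alpha$ for $0<\alpha\le1$. It therefore suffices to prove (4) with any universal constant in place of 2. Since $d_{gh}\le L$, we may assume $m\ge12$.

Put $n=\lfloor m/6\rfloor$, $m_1=m-2n$, and $\bar s=\bar s_{m_1}$. Define

$$\bar d=\mathbb E_x\min\{(\mu_g-\mu_h)^2/\bar s^2,L\},\qquad \beta=\Pr\nolimits_x(s_g<\bar s/2).$$

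Then $d_{gh}\le4\bar d+L\beta$. We bound the two terms separately.

*Changing the normalization.* For $m-3n\le j<m_1$, let $\beta_j=\Pr_x(s_{g,j}<\bar s_j/2)$. Predictive variances decrease with $j$, and $m-3n\ge m/2$. Hence $\beta_j\ge\beta$.

By (B2), the ratio $\gamma_{j+1}/\gamma_j$ never exceeds one. It is at most $2^{-1/4}$ when $s_{g,j}<\bar s_j/2$ at $X_{j+1}$. Thus $\mathbb E[\gamma_{j+1}\mid X_{1:j}]\le\gamma_je^{-\beta_j/7}$. Iteration gives

$$\Omega[e^{n\beta/7}]\le\mathbb E\Big[\gamma_m\exp\Big(\sum_j\beta_j/7\Big)\Big]\le1. \tag{B3}$$

*Reduction to independent vectors.* Condition on the first $m_1$ inputs. Give them private noise directions, and let $V$ be the span of their vectors. Give each remaining input, and the test input, an independent uniform choice among $m^2$ further orthonormal directions.

The vectors $\psi=(I-P_V)\phi/\bar s(x)$ are then iid unit vectors, with some law $\nu$. Together with $V$, the $2n$ training copies span the same space as all $m$ vectors $\phi_i$. Prop. A2 applies, with $D=\|M\|_F^2$.

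The training directions are distinct with probability at least $1/2$, independently of the inputs. Work on this event. The test direction is new with probability at least $1/2$, and then (B1) holds. As $A\omega\perp V$, we obtain

$$\bar d\le8N(A\omega)^2,\qquad N(w)^2:=\int\min\{\langle w,\psi\rangle^2,L\}\,d\nu.$$

The function $N$ is subadditive, by Minkowski's inequality.

*Averaging over labels.* Split $\omega=\omega'+\omega''$, where $\omega'$ lies in the eigenspaces on which $M^2>1/2$. These have total dimension at most $2D$. Since $A$ is a contraction into $\operatorname{ran}Q$, (A1) gives

$$\mathbb E_\omega N(A\omega')^2\le CL(2D+W)/n.$$

On the other eigenspaces, $(I-M^2)^{-1}\preceq2I$. Hence (A2) gives

$$\mathbb E_\omega N(A\omega'')^2\le2\int\|PJQ\psi\|^2d\nu\le CL(D+1+W)/n.$$

By Markov's inequality, $N(A\omega)^2\le CL(D+1+W)/n$ on a set of Gaussian measure at least $1/2$. Let $T$ be the distance from $\omega$ to this set. Subadditivity and a second use of (A1) yield

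$$n\bar d/L\le C(D+1+W+T^2).$$

Conditionally on the vectors, isoperimetry gives $\Pr(T>t)\le e^{-t^2/2}$. Also $\gamma_m\le e^{-D/4}$. The quantity $\bar d$ does not depend on the noise directions, so restricting to distinct ones costs a factor of at most two. For small universal $c$,

$$\Omega[e^{cn\bar d/L}]\le2\,\mathbb E\big[\mathbf 1_{\rm distinct}\,e^{-D/4}e^{cC(D+1+W+T^2)}\big]\le C. \tag{B4}$$

Combine (B3) and (B4) by Cauchy–Schwarz, using $n\ge m/12$. ∎

### B.3 From pairs to arbitrary priors

**Theorem 2 (cost of retention).** Both bounds in (5) hold. If all representations are bounded by $\tau$, then (6) and the upper bound in (7) hold.

*Proof.* Put $Z_{gh}=cm\,d_{gh}/L$. Thm. 1 says that $\mathbb E_g[e^{Z_{gh}}\sqrt{p_h/p_g}]\le2$. Jensen's inequality gives
$$\mathbb E_gZ_{gh}\le\log2+\tfrac12\mathrm{KL}_m(g\|h).$$

Next assume $I_m<\infty$, and let $p=\int p_g\,d\pi(g)$. Given the inputs, $(G,G',Y_{1:m})$ has density $p_gp_h/p$ relative to $\pi\otimes\pi\otimes dy$. Therefore

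$$\mathbb E\Big[e^{Z_{GG'}}\frac{p}{\sqrt{p_Gp_{G'}}}\Big]=\iint\Omega_{gh}[e^{Z_{gh}}]\,d\pi(g)\,d\pi(h)\le2.$$

The pairs $(G,\mathcal D)$ and $(G',\mathcal D)$ have the same law. So $\mathbb E\log(\sqrt{p_Gp_{G'}}/p)=I_m$, and Jensen gives $\mathbb EZ_{GG'}\le I_m+\log2$. This proves (5).

For (6), scale so that $v=1$, whence $s_g\le1$. Given $G$ and all inputs, $\mu_G(x)$ is a centered Gaussian with variance at most one. Clipping it to $[-\sqrt{2L},\sqrt{2L}]$ changes it by at most $e^{-L}$ in mean square. The same holds for $\mu_{G'}(x)$, which has the same law.

The clipped values have squared difference at most $8\min\{(\mu_G-\mu_{G'})^2,L\}$. By (2),

$$E_m\le12\,\mathbb E\,d_{GG'}+3e^{-L}, \tag{B5}$$

which proves (6).

For $K$ candidates, the vectors dominating some learner's excess risks form a convex, upward-closed subset of $\mathbb R^K$. By separation, the minimax excess equals $\sup_\pi E_m$. Now use $I_m\le\log K$. ∎

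## C The Lower Bound and the Case of Groupings

### C.1 A missing response behind a linear relation

**Theorem 3 (necessity of the logarithm).** There is a universal $s_0$ such that the lower bound in (7) holds whenever $\sigma>0$ and $s\ge s_0$. The candidates can all have the same dimension.

*Proof.* Put $q=\lfloor\log_2K\rfloor$ and $r=\lfloor\sqrt s\rfloor$. Use $q$ independent modules, each with inputs $0,1,\dots,r,\ast$ and responses

$$f(j)=\theta_j\overset{\rm iid}\sim\mathcal N(0,\tau^2),\qquad f(\ast)=\frac{\theta_1+\dots+\theta_r+\epsilon\theta_0}{\sqrt{r+1}}.$$

A candidate specifies one sign $\epsilon$ per module. Give the $2^q$ candidates the uniform prior.

Each module input has mass $p$, where $(1-p)^m=1/(2r+2)$. For large $s_0$,

$$q(r+2)p\le\frac{(r+2)\log(2r+2)}s\le1,\qquad p\ge\frac{\log s}{4m}.$$

Put the remaining mass on an input with response zero.

Fix a module and $j\in[r]$. Consider the event that $j$ is its only unlabeled input. Given that $j$ is unlabeled, each of the other $r+1$ inputs is unlabeled with probability at most $1/(2r+2)$. The event therefore has probability at least $1/(4r+4)$.

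On this event, the oracle can use one label from each other input to form

$$\sqrt{r+1}\,Y_\ast-\sum_{i\in[r]\setminus\{j\}}Y_i-\epsilon Y_0.$$

This estimates $\theta_j$ with mean squared error $(2r+1)\sigma^2\le3\tau^2/\sqrt s$.

Now give Joint the noiseless responses at all inputs other than $j$. The only relevant information in them is $(\theta_0,\theta_j+\epsilon\theta_0)$. Its error at $j$ is therefore at least

$$\mathbb E\operatorname{Var}(\theta_j\mid\theta_0,\theta_j+\epsilon\theta_0)=c_0\tau^2.$$

The universal constant $c_0$ is positive, because both signs have positive posterior probability and almost surely imply different values of $\theta_j$.

For large $s_0$, the conditional excess at $j$ on this event is at least $c_0\tau^2/2$. It is nonnegative for every other design and test input. Summing over modules and $j$,

$$E_m\ge qr\cdot p\cdot\frac1{4r+4}\cdot\frac{c_0\tau^2}2\ge\frac{c_0\tau^2\,q\log s}{64m}.$$

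The Bayes excess is a lower bound on the minimax excess. ∎

Taking $K=2$ and $\sigma^2\le\tau^2/m$, (B5) gives $\mathbb E\,d_{GG'}\ge cL/m$ for large $m$. Thus the coefficient $m/L$ in (4) also has optimal order.

### C.2 Extrapolation over label masks

**Proposition C1 (groupings).** Eq. 8 holds for every input law, every prior on finitely many groupings, and every $\sigma>0$.

*Proof.* We first compare $E_m$ with the excess at smaller budgets. Fix the data, a test input, and two groupings. For $S\subseteq[m]$, let $c_g(S)$ and $t_g(S)$ be the count and sum of the labels in $S$ that share the test input's group under $g$. With $a=\sigma^2/\tau^2$, the oracle using $S$ predicts $t_g(S)/(a+c_g(S))$.

Let $\delta_S$ be the difference of the two predictions. Clearing denominators gives

$$u(S):=(a+c_g(S))(a+c_h(S))\,\delta_S=t_g(S)(a+c_h(S))-t_h(S)(a+c_g(S)).$$

This has degree at most two in the mask indicators and vanishes at $S=\varnothing$. Under a Bernoulli($\rho$) mask, $\mathbb E_\rho u(S)$ is therefore a linear combination of $\rho$ and $\rho^2$.

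The weight $w(\rho)=20\rho^2-12\rho$ satisfies $\int_0^1w\rho\,d\rho=\int_0^1w\rho^2\,d\rho=1$ and $\int_0^1w^2\,d\rho=8$. Hence $u([m])=\int_0^1w(\rho)\,\mathbb E_\rho u(S)\,d\rho$. The denominators are largest at $S=[m]$, so Cauchy–Schwarz gives

$$\delta_{[m]}^2\le8\int_0^1\mathbb E_\rho\,\delta_S^2\,d\rho.$$

Apply this to $(G,G')$ and average. Conditioning on all labels rather than those in $S$ can only reduce mean posterior variance. Thus $\frac12\mathbb E\,\delta_S^2\le E_{|S|}$. For uniform $\rho$, the size $|S|$ is uniform on $\{0,\dots,m\}$. Therefore

$$E_m\le\frac8{m+1}\sum_{j=0}^mE_j. \tag{C1}$$

It remains to bound the sum. By (B2) and $\bar s_j^2\le v$,

$$\frac{\gamma_{j+1}}{\gamma_j}\le\Big(1-\frac{\|A^*\phi\|^2}{\bar s_j^2}\Big)^{1/2}\le1-\frac{\|A^*\phi\|^2}{2v}.$$

At budget $j$, (B1) then gives

$$\Omega_{gh}\big[\mathbb E_x(\mu_g-\mu_h)^2\big]=4\,\mathbb E\big[\gamma_j\|A^*\phi\|^2\big]\le8v\big(\Gamma_j^{gh}-\Gamma_{j+1}^{gh}\big).$$

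In (2), the unordered pair $\{g,h\}$ has weight $\pi_gp_g\pi_hp_h/p$, which is at most $\frac12\sqrt{\pi_g\pi_hp_gp_h}$. Hence

$$E_j\le4v\sum_{g<h}\sqrt{\pi_g\pi_h}\,\big(\Gamma_j^{gh}-\Gamma_{j+1}^{gh}\big).$$

The sum in (C1) telescopes, and $\Gamma_0^{gh}=1$. ∎
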